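# Approximate Full Conformal Prediction Can Lose All Coverage with a Single Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate full conformal prediction (ACP) replaces the refits of full conformal prediction by influence functions. Its scores converge to the exact ones, but this does not settle its coverage. We study ACP with deleted (leave-one-out) scores, i.i.d. data, and ridge-regularized smooth convex losses. For every significance level, we construct one distribution and one $C^\infty$, strongly convex, one-parameter loss for which coverage tends to zero as the sample size $N$ grows.

We then ask how small a tolerance $\tau$ in the score comparisons can prevent this. For $d$ parameters and bounded third derivatives, the worst-case coverage gap has exact order
$$\min\Big\{1,\sqrt{\frac{d\log(1/\tau)}{N\log N}}\Big\},$$
provided $N$ is large, $\tau$ is below a fixed negative power of $N$, and $d\log(1/\tau)\ge\log^2N$. With bounded fourth derivatives, the ratio $\log(1/\tau)/\log N$ is replaced by its logarithm, and our bounds match up to logarithmic terms. The lower bounds also apply to Newton and higher-order influence updates of the parameter.

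## 1 Introduction

Full conformal prediction (CP) covers the true label with probability at least $1-\varepsilon$, at the price of many refits. Abad et al. (2023) proposed ACP, which fits the model once and estimates every refit by influence functions. They bounded the error of the resulting scores, and inferred that the p-values and error rates of ACP approach those of full CP. They left two questions open: whether the approximate scores remain exchangeable, and whether the score bound yields a bound on the coverage gap.

Later work has obtained coverage by correcting the comparisons at extra cost, by assuming a bounded density, or by adding a tolerance as large as the score error (Section 4). Simulations have shown one-step approximations failing when the number of parameters approaches $N$ and the fit becomes unstable. One might therefore expect unmodified ACP to be asymptotically valid for every stable, smooth, convex model of fixed dimension.

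We show that this is false for the deleted scheme, already in dimension one. There is a fixed problem, with every loss having curvature between $1/2$ and $3/2$, on which the coverage of ACP tends to zero (Theorem 1). Both questions thus have negative answers.

The example relies on very close scores, so a tolerance $\tau$ is the natural remedy. The usual argument requires $\tau$ to exceed the score error, which is of order $N^{-2}$, and gives nothing below that. We prove lower and upper bounds on the worst-case coverage gap far below this level (Theorems 2 and 3). For example, consider one-parameter models as $N\to\infty$:

- With bounded third derivatives, $\tau=e^{-N}$ restores validity uniformly over all problems, and $\tau=N^{-N}$ does not.
- With bounded fourth derivatives, $\tau=\exp(-e^{N/\log^2N})$ restores it, and $\tau=\exp(-e^{N})$ does not.

The upper bounds need no density assumption and no bound on the VC dimension of the losses.

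## 2 Preliminaries

### 2.1 Notation and full CP

The training examples $z_1,\dots,z_N$ and the test example $\hat z$ are i.i.d. from a distribution $P$. Coverage depends only on the p-value of the true label, so $\hat z$ always carries its true label. Any of our examples becomes a classification problem by attaching a constant label and defining the loss of the other labels arbitrarily.

**Underlying model.** Fix $M\ge3$. For an integer $s\ge3$, let $\mathcal L_s$ be the class of losses such that each $\ell(z,\cdot):\mathbb R^d\to\mathbb R$ is convex and $C^s$, with
$$\|\nabla\ell(z,0)\|\le M,\qquad \|\nabla^j\ell(z,\theta)\|_{\rm op}\le M\quad(2\le j\le s,\ \theta\in\mathbb R^d).$$
The fitted model $\hat\theta$ minimizes
$$R(\theta)=\frac1N\sum_{i=1}^N\ell(z_i,\theta)+\frac12\|\theta\|^2 .$$
Other fixed regularization strengths amount to rescaling $\ell$. Under any probability weights on the examples, the minimizer lies in the ball of radius $M$, where loss gradients have norm at most $M(1+M)$. On this ball, $\mathcal L_3$ satisfies the regularity assumptions of Abad et al. (2023, Assumption 1).

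**Full CP (deleted).** Let $\theta^{(i)}$ be the fit after replacing $z_i$ by $\hat z$. The scores are $\alpha_i=\ell(z_i,\theta^{(i)})$ and $\hat\alpha=\ell(\hat z,\hat\theta)$. The true label is covered when
$$p=\frac{1+\#\{i:\alpha_i\ge\hat\alpha\}}{N+1}$$
exceeds $\varepsilon$. This has probability at least $1-\varepsilon$ (Vovk et al. 2005).

### 2.2 Influence functions

Write $g_z=\nabla\ell(z,\hat\theta)$, $h_z=g_z-g_{\hat z}$ and $A=(N\nabla^2R(\hat\theta))^{-1}$.

**Indirect and direct scores.** ACP estimates $\theta^{(i)}$ by $\hat\theta+Ah_{z_i}$. Its two scores are
$$\tilde\alpha^{\rm ind}(z)=\ell(z,\hat\theta+Ah_z),\qquad \tilde\alpha^{\rm dir}(z)=\ell(z,\hat\theta)+g_z^\top Ah_z .$$
Both equal $\hat\alpha$ at $z=\hat z$.

**Tolerance and coverage gap.** For $\tau\ge0$ and either score, put
$$\tilde p_\tau=\frac{1+\#\{i:\tilde\alpha(z_i)+\tau\ge\hat\alpha\}}{N+1},\qquad
\Delta_s(N,d,\tau)=\sup_{P,\ \ell\in\mathcal L_s}\Pr(\tilde p_\tau\le\varepsilon)-\varepsilon .$$
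The original method has $\tau=0$. Convexity gives $\tilde\alpha^{\rm dir}\le\tilde\alpha^{\rm ind}$. We therefore prove lower bounds on the gap for the indirect score and upper bounds for the direct score. Theorems 1–3 then hold for both.

## 3 The coverage of ACP

We first describe the two ideas behind the results and then state them. All proofs are in the appendix.

### 3.1 Approach

**Lower bound.** We divide the examples into types. An example of type $k$ moves the fit by about $\delta_k/N$, where $\delta_1\gg\delta_2\gg\cdots$. The successive "digits" of $\hat\theta$ then record how often each type occurs.

The loss of type $k$ is shaped so that its score responds to the $k$-th digit and ignores the earlier ones. At one chosen count, a small change of slope makes the influence update err against the test example. A bounded $s$-th derivative allows this when $\delta_{k+1}\approx\delta_k^{s-2}/\mathrm{poly}(N)$. The scales thus shrink geometrically for $s=3$ and doubly exponentially for $s\ge4$. For $\tau\in[0,1]$, the number of digits visible at tolerance $\tau$ is of order
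$$L=\begin{cases}1+\dfrac{\log(1/\tau)}{\log N},&s=3,\\[2mm] \log\Big(e+\dfrac{\log(1/\tau)}{\log N}\Big),&s\ge4,\end{cases}$$
with $L=\infty$ when $\tau=0$.

**Upper bound.** The function $S(z)=\ell(z,\hat\theta)+\frac12g_z^\top Ag_z$ depends only on the training set. Expanding the square gives
$$\tilde\alpha^{\rm dir}(z)-\hat\alpha=S(z)-S(\hat z)+\tfrac12h_z^\top Ah_z. \tag{1}$$
The last term favors coverage. We reveal the sample in $O(L)$ layers, starting with the examples whose gradients are farthest from the test gradient. The layers already revealed locate $\hat\theta$ so accurately that the losses in the next layer can be replaced by Taylor polynomials. The last term of (1) absorbs the remainder. Each layer then behaves like a class of VC dimension $O(d)$.

### 3.2 Theoretical analysis

#### Consistent scores do not give coverage

**Theorem 1 (Zero coverage with one parameter).** *For every $\varepsilon\in(0,1)$ there are a distribution $P$ and a loss $\ell\in\mathcal L_3$ with $d=1$, neither depending on $N$, such that*
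$$\lim_{N\to\infty}\Pr(\tilde p_0>\varepsilon)=0 .$$
*The loss is $C^\infty$ in $\theta$ and satisfies $\frac12\le\partial_\theta^2\ell\le\frac32$. Each higher derivative is bounded uniformly in $(z,\theta)$.*

On this problem the approximate scores are within $O(N^{-2})$ of the exact ones (Proposition 5). The conclusion of the consistency theorem of Abad et al. therefore holds. What fails is the step from scores to p-values.

#### How much tolerance is needed

**Theorem 2 (Lower bound).** *Fix $\varepsilon\in(0,1)$ and $s\ge3$. There are $c,C_1,N_0>0$ such that, for all $N\ge N_0$, $d\ge1$ and $0\le\tau\le N^{-C_1}$,*
$$\Delta_s(N,d,\tau)\ge c\min\Big\{1,\sqrt{dL/N}\Big\}.$$
*Moreover, the infimum of the coverage over $P$ and $\ell\in\mathcal L_s$ is at most $C_1N/(\min\{d,N^2\}L)$.*

**Theorem 3 (Upper bound).** *Let $L'=L$ if $s=3$, and $L'=L\log(2L)$ if $s\ge4$. There is a constant $C$, depending only on $M$, such that for all $N\ge2$, $d\ge1$ and $0<\tau\le1$,*
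$$\Delta_s(N,d,\tau)\le C\sqrt{\frac{dL'+\log N}{N}} .$$

In the range of Theorem 2, and when $dL\ge\log N$, the bounds match up to a constant for $s=3$ and up to $O(\sqrt{\log(2L)})$ for $s\ge4$. For $s=3$ they immediately give an exact criterion.

**Corollary 4 (Threshold for validity).** *If $0<\tau_N\le N^{-C_1}$, then $\Delta_3(N,d_N,\tau_N)\to0$ if and only if $d_N\log(1/\tau_N)=o(N\log N)$.*

For comparison, the next statement records what the standard argument gives, and shows that it is best possible when $d$ is unrestricted.

**Proposition 5 (Dimension-free tolerance).** *On $\mathcal L_3$, both scores satisfy $|\tilde\alpha(z_i)-\alpha_i|\le C/N^2$, where $C$ depends only on $M$. Hence $\Delta_s\le0$ for $\tau\ge C/N^2$. If $\tau<1/(4N^2)$ and $\varepsilon\ge1/(N+1)$, there is a quadratic problem in dimension $d$ on which the direct score has coverage at most $N(N+1)/(2d)$.*

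#### More accurate local updates do not help

Consider any estimate of $\theta^{(i)}$ computed from $\hat\theta$ and the derivatives, of all orders, of the $N+1$ losses at $\hat\theta$. Suppose it is exact when all losses are quadratics with identity Hessian. This includes a Newton step on the modified risk and the higher-order infinitesimal jackknife (Giordano, Jordan and Broderick 2019).

Theorems 1 and 2 remain true if the indirect score is evaluated at such an estimate. Indeed, on the events used in their proofs, every loss agrees near $\hat\theta$ with a quadratic of identity Hessian. The estimate must then equal $\hat\theta+Ah_{z_i}$.

## 4 Related work

Abad et al. (2023) introduced the method and the questions studied here. They noted that finite-sample validity is not guaranteed. Their score analysis builds on Giordano et al. (2019), and the first part of Proposition 5 is a standard estimate of that kind. Tailor et al. (2025) developed a Gauss–Newton version for regression.

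The closest positive results inflate scores by a bound on their error. Ndiaye (2022) and Lee and Zhang (2025) use stability bounds. Razafindrakoto, Celisse and Lacaille (2026) also use influence functions, and obtain sets that contain the full CP set. Theorem 3 concerns tolerances far smaller than the score error, where this containment can fail.

Bhattacharyya, Zhang and Barber (2026) obtain coverage $1-2\varepsilon$ by a tournament correction, typically at $N$ times the cost. Their simulations show uncorrected one-step methods failing in unstable regimes. Cong and Liu (2026) prove asymptotic coverage for a Newton approximation of the jackknife+, under Gaussian design and a bounded conditional density. Theorem 1 shows that, for ACP, stability and smoothness cannot replace a correction or a distributional assumption.

Specially designed learning rules are known to break the marginal coverage of the jackknife (Barber et al. 2021) and the training-conditional coverage of full CP (Bian and Barber 2023). Encoding the sample in the fitted parameter is also a familiar device in stochastic convex optimization, where the dimension grows with $N$ (e.g., Burla and Livni 2026). Our construction borrows that idea, but must work within one coordinate of a well-conditioned convex problem, and must survive the leave-one-out correction. We know of no earlier example of this kind, nor of matching bounds on the coverage gap in terms of $\tau$.

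## 5 Conclusion and Future Work

Smoothness and strong convexity give deleted-scheme ACP no coverage guarantee, even with one parameter. A very small tolerance gives an asymptotic one. The worst-case gap is governed by the number of parameters times the number of digits of each that the scores can resolve.

Our losses are designed to produce near ties. They show what the usual assumptions cannot imply, and say nothing against ACP for a particular model such as low-dimensional logistic regression. We have not treated the ordinary scheme. It also remains open whether the terms $\log N$ and $\log(2L)$ in Theorem 3 are needed, and whether the lower bound extends to all $\tau$ between $N^{-C_1}$ and order $N^{-2}$.

## Appendix A: Proofs of the lower bounds

### A.1 The digit construction

In the following lemma, $x$ is the displacement of one coordinate from the unperturbed fit, and type $k$ has loss $q+\varphi_k$. The quantity $J(k,l)$ is the indirect score of a training example of type $k$ minus the score of a test example of type $l$.

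**Lemma 6.** *For every $s\ge3$ there are $C_0,C\ge1$ with the following property. Let $N,K\ge1$ and $0\le m\le N$ be integers, and let*
$$\kappa=\frac1{2N},\quad b=\frac1{C_0N},\quad \gamma\in[1/N,2],\quad \varrho\in(0,b^2],\quad q(x)=\gamma x+\frac{x^2}2 .$$
*There are $\mu>0$ and $C^\infty$ functions $\varphi_0=0,\varphi_1,\dots,\varphi_K$, supported in $[-\varrho,\varrho]$ and satisfying $|\varphi_k^{(j)}|\le\frac12$ for $0\le j\le s$, for which (a)–(c) below hold.*

*Given any nonnegative integers with $n_1+\dots+n_K\le N$, let $\hat x$ minimize $x^2+\frac1N\sum_kn_k\varphi_k(x)$. For $0\le k,l\le K$ put $u_k=-\varphi_k'(\hat x)$ and*
$$J(k,l)=(q+\varphi_k)(\hat x-\kappa u_k+\kappa u_l)-(q+\varphi_l)(\hat x).$$

*(a) Each $\varphi_k$ is affine near $\hat x$, and $|\hat x-\kappa u_k+\kappa u_l|\le\varrho/2$.*

*(b) If ($k=0$ or $n_k>m$), ($l=0$ or $n_l\le m$), and $(k,l)\ne(0,0)$, then $J(k,l)\le-\mu$.*

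*(c) If $\varrho=b^2$, then $\mu\ge b^{CK}$ for $s=3$, and $\mu\ge b^{Cs^K}$ for $s\ge4$.*

*Proof.* Constants in $O(\cdot)$ depend only on $s$. We take $C_0$ large compared with them.

**Scales.** Define
$$\delta_0=\varrho^s,\quad \delta_{k+1}=b^{s+5}\delta_k^{s-2},\quad w_k=b\delta_{k-1},\quad \eta_k=b^s\delta_k^{s-1},\quad \mu_k=\frac{\kappa\gamma\eta_k}4,\quad \mu=\mu_K .$$
For $k\ge1$ these satisfy
$$\delta_k\le b^7w_k,\qquad b^2\eta_k\le\mu_k\le\eta_k\le b^3\delta_k^2,\qquad \delta_k\delta_{k+1}+\delta_k\eta_k+\kappa\eta_k\varrho=O(b\mu_k). \tag{2}$$
The last relation uses $\delta_k\delta_{k+1}=b^5\eta_k$ and $\varrho/\gamma\le b$.

If $\varrho=b^2$, then $\delta_k=b^{6+8k}$ for $s=3$, and $\delta_k\ge b^{2s^{k+1}}$ for $s\ge4$. This proves (c).

**Profiles.** On $[-\varrho,\varrho]$ let $\psi(x)=(1+x/\gamma)^{-1-1/\kappa}$. Then $0.9\le\psi\le1.1$, $\psi^{(j)}=O(b^{-2j})$ for $j\le s$, and $(\kappa(\gamma+x)\psi)'=-\psi$. Put $\zeta=\kappa m+\kappa^2m+\kappa^2/2\le1$ and
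$$V_k(x)=\kappa(\gamma+x)\delta_k\psi(x)+\zeta\delta_k^2\psi(x)^2 .$$
Thus
$$V_k'=-\delta_k\psi+O(\delta_k^2b^{-2}),\qquad V_k^{(j)}=O(\delta_kb^{-2j})\quad(0\le j\le s). \tag{3}$$
For a point $a$, write $u=\delta_k\psi(a)$ and define
$$y_{k,a}=a+\kappa mu,\qquad \Lambda_{k,a}(x)=V_k(a)-u(x-a).$$
The choice of $\zeta$ gives the identity
$$\Lambda_{k,a}(x)+q(x)-q(x+\kappa u)=-(1+\kappa)u\,(x-y_{k,a}). \tag{4}$$
Indeed, both sides are affine with the same slope and vanish at $y_{k,a}$.

**Centers.** For $n\in\{0,\dots,N\}^K$, set $x_0=0$ and
$$x_k=x_{k-1}+\kappa n_k\big(\delta_k\psi(x_{k-1})-\eta_k\mathbf 1\{n_k=m\}\big). \tag{5}$$
Then $0\le x_k-x_{k-1}\le\delta_k$, so $0\le x_l-x_k\le2\delta_{k+1}$ for $l\ge k$.

Let $\mathcal A_k$ be the finite set of possible values of $x_{k-1}$. If two count vectors first differ at an index $j\le k-1$, their values of $x_{k-1}$ differ by at least
$$0.9\kappa\delta_j-\eta_j-2\delta_{j+1}>4w_k .$$
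Hence the intervals $[a-2w_k,a+2w_k]$, $a\in\mathcal A_k$, are disjoint. They lie in $[-\varrho/2,\varrho/2]$.

**The functions.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Define
$$\begin{aligned}\varphi_k(x)={}&\chi\Big(\frac{2x}\varrho\Big)\big(V_k(x)-2\mu_k\big)+\sum_{a\in\mathcal A_k}\chi\Big(\frac{x-a}{w_k}\Big)\big(\Lambda_{k,a}(x)-V_k(x)\big)\\&+\sum_{a\in\mathcal A_k}\eta_k\,(x-y_{k,a})\,\chi\Big(\frac{x-y_{k,a}}{w_{k+1}}\Big).\end{aligned}$$
The summand indexed by $a$ in the last sum is supported within distance $w_k$ of $a$. Consequently
$$\varphi_k(x)=\Lambda_{k,a}(x)-2\mu_k+O(\eta_k\delta_k)\qquad(|x-a|\le w_k). \tag{6}$$

We bound the derivatives of order $0\le j\le s$ of the three terms.

- The first term contributes $O(\delta_k\varrho^{-s})=O(b)$, by (3).
- For the second, let $\Psi=\Lambda_{k,a}-V_k$. By (3), $\Psi(a)=0$, $\Psi'(a)=O(\delta_k^2b^{-2})$, and $\Psi^{(j)}=O(\delta_kb^{-2j})$ for $j\ge2$. Since $\delta_k\le w_k\le b^2$, we get $\Psi^{(j)}=O(\delta_kb^{-4}w_k^{2-j})$ on $|x-a|\le2w_k$ for all $0\le j\le s$. By Leibniz's rule the second term obeys the same bound, which is at most $O(\delta_kb^{-4}w_k^{2-s})=O(b^3)$.
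- The third contributes $O(\eta_kw_{k+1}^{1-j})=O(b)$.

Thus $|\varphi_k^{(j)}|\le\frac12$. On $[-\varrho/2,\varrho/2]$ the first cutoff equals one, so (3) and the last two estimates with $j=1$ give
$$\varphi_k'=O(\delta_k)\quad\text{on }[-\varrho/2,\varrho/2]. \tag{7}$$

**The fit.** Fix the counts and an index $k\ge1$. Write $a=x_{k-1}$, $u=\delta_k\psi(a)$ and $y=y_{k,a}$. Then $|x_K-a|\le2\delta_k$, and
$$x_K-y=\kappa u(n_k-m)+O(\eta_k+\delta_{k+1}). \tag{8}$$
If $n_k=m$, this gives $|x_K-y|<w_{k+1}$. Otherwise it gives $|x_K-y|>2w_{k+1}$. In both cases $\varphi_k$ is affine near $x_K$, with slope $-u+\eta_k\mathbf 1\{n_k=m\}$.

Summing (5) now yields $x_K=-\kappa\sum_kn_k\varphi_k'(x_K)$. This is the stationarity condition of a strictly convex objective, so $\hat x=x_K$. Since $\hat x$ and all $u_k$ are $O(\delta_1)$, part (a) follows.

**The comparisons.** We combine (4), (6) and (8), and bound the errors by (2).

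If $n_k>m$, then $u_k=u$. Evaluating at $\hat x-\kappa u$ gives
$$J(k,0)=-(1+\kappa)\kappa u^2(n_k-1-m)-2\mu_k+O(b\mu_k)\le-\mu_k .$$
If $n_k<m$, then again $u_k=u$. Evaluating at $\hat x$ gives
$$-J(0,k)=(1+\kappa)\kappa u^2(m-n_k)-2\mu_k+O(b\mu_k)\ge\mu_k .$$
If $n_k=m$, then $u_k=u-\eta_k$, and
$$\begin{aligned}-J(0,k)&=q(\hat x+\kappa u)-q(\hat x+\kappa u-\kappa\eta_k)-2\mu_k+O(b\mu_k)\\&=\kappa\gamma\eta_k-2\mu_k+O(b\mu_k)\ge\mu_k .\end{aligned}$$

Finally, suppose $k,l\ge1$ and $n_k>m\ge n_l$, so that $k\ne l$. Then
$$J(k,l)-J(k,0)-J(0,l)=\varphi_k(\hat x-\kappa u_k+\kappa u_l)-\varphi_k(\hat x-\kappa u_k)-\kappa^2u_ku_l .$$
By (7) and (2), the right side is $O(\delta_k\delta_l)=O(b\mu_{\min\{k,l\}})$. Hence $J(k,l)\le-\mu_{\max\{k,l\}}\le-\mu$, which completes (b). ∎

### A.2 Proof of Theorem 2

Apply Lemma 6 with $\gamma=1/N$ and $\varrho=b^2$. For $N\ge C_0$ we have $b\ge N^{-2}$. By (c), if $C_1$ is large there is a positive integer $K_*\ge cL$ such that
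$$\tau\le\mu N^{-4}\qquad\text{for every }K\le K_*\text{ and every }m .$$
When $\tau=0$, $K_*$ can be taken arbitrarily large.

**The losses.** Choose $K\le K_*$ and $d'\le\min\{d,N^2\}$. Let $\mathbf 1$ be the indicator vector of the first $d'$ coordinates, and let $\ell_0(\theta)=\frac12\|\theta+2\gamma\mathbf 1\|^2$. We use two kinds of examples.

- There are $T=d'K$ *types* $(t,k)$, with $1\le t\le d'$ and $1\le k\le K$. The loss of type $(t,k)$ is $\ell_0(\theta)+\varphi_k(\theta_t+\gamma)$.
- A *background* example has loss $\ell_0(\theta)+\xi$, where the offset $\xi$ is uniform on $[0,\mu/2]$.

These losses belong to $\mathcal L_s$. In the coordinates $x=\theta+\gamma\mathbf 1$, the function $\ell_0+\frac12\|\theta\|^2$ is $\|x\|^2$ plus a constant. Each coordinate $t\le d'$ contributes $q(x_t)$ to $\ell_0$, up to a constant. The problem is separable, so Lemma 6 applies in each of these coordinates, and (a) gives $A=\kappa I$.

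Apart from offsets, $\tilde\alpha^{\rm ind}(z_i)-\hat\alpha$ is the sum over these coordinates of the corresponding values $J(k,l)$. Here an example has index $0$ in every coordinate it does not perturb.

Call a type *frequent* if it occurs more than $m$ times in the training set, and *rare* otherwise. By (b), a training example does not count towards $\tilde p_\tau$ in either of the following cases:

1. it has a frequent type, and the test example is background or has a rare type;
2. it is background, and the test example has a rare type.

Two background examples are compared through their offsets alone.

**The coverage bound.** Take $m=0$, $K=K_*$ and $d'=\min\{d,N^2\}$, and let $P$ be uniform on the types. With probability at least $1-N/T$, the test type is absent from the training set. Then $\tilde p_\tau=1/(N+1)\le\varepsilon$. This proves the second claim, after increasing $C_1$ if necessary.

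**The gap bound.** Take $K=\min\{K_*,N\}$ and $d'=\min\{d,\lfloor N/K\rfloor\}$. Then $\frac12\min\{dK_*,N\}\le T\le N$. Put $\beta=\frac12\min\{\varepsilon,1-\varepsilon\}$. Give each type mass $\beta/T$ and the background mass $1-\beta$. Let $m$ be a mode of $\mathrm{Bin}(N,\beta/T)$, and let $r=\lfloor\varepsilon(N+1)\rfloor$.

Consider the bag of all $N+1$ examples. With probability $1-O(N^{-2})$, it contains at most $r$ typed examples and at least $r$ background examples, and all its offsets are more than $\tau$ apart. Fix such a bag, and let $N_z$ be the count of type $z$ in it. We count the members that are not covered when they serve as the test example.

- A typed member with $N_z\le m+1$ has a rare type. Only typed examples count towards its p-value, which is therefore at most $r/(N+1)$.
- The background member with the $j$-th largest offset has p-value at most $\big(j+\sum_zN_z\mathbf 1\{N_z\le m\}\big)/(N+1)$.

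The number of uncovered members is thus at least
$$\sum_zN_z\mathbf 1\{N_z\le m+1\}+r-\sum_zN_z\mathbf 1\{N_z\le m\}=r+\sum_zN_z\mathbf 1\{N_z=m+1\}.$$
The test example is a uniformly chosen member of the bag. Hence
$$\Pr(\tilde p_\tau\le\varepsilon)\ge\varepsilon+\beta\Pr\big(\mathrm{Bin}(N,\beta/T)=m\big)-O(1/N).$$
By Chebyshev's inequality, this binomial puts mass at least $3/4$ on $O(\sqrt{N/T})$ integers. Its mode therefore has probability at least a constant times $\sqrt{T/N}$. This dominates the $O(1/N)$ term for large $N$. ∎

### A.3 Proof of Theorem 1

We place copies of Lemma 6, for all sample sizes, in disjoint windows of the parameter line. A small fraction of the examples steers the fit into a window built for the actual sample size.

**The distribution.** With probability $1-\varepsilon/2$, an example is a *regular* example $\xi$, uniform on $(0,1]$. Otherwise it is a *steering* example $t\in\{1,2,\dots\}$, drawn with probability proportional to $t^{-2}$.

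Fix numbers $v_t\in(0,1)$ that are linearly independent over $\mathbb Q$. Let $c_t$ be the training count of $t$. Put $\omega_N=\frac1N\sum_tc_tv_t$, and let $\bar\omega$ be its mean, which does not depend on $N$.

Let $\Omega_N$ be the finite set of values of $\omega_N$ that arise from counts satisfying three conditions:

1. $c_t=0$ for all $t>N^2$;
2. some $c_t$ equals $1$;
3. $0<|\omega_N-\bar\omega|\le N^{-1/3}$.

By linear independence, the value of $\omega_N$ determines all the ratios $c_t/N$. Under condition 2, the smallest positive ratio is $1/N$. So the sets $\Omega_N$ are disjoint. For the same reason, $\omega_N=\bar\omega$ is compatible with condition 2 for at most one $N$.

Condition 1 fails with probability $O(1/N)$. The number of steering examples with $t>N^{3/4}$ is binomial with mean of order $N^{1/4}$, and the expected number of equal pairs among them is $O(N^{-1/4})$. So condition 2 holds with probability tending to one. Together with Hoeffding's inequality, this gives $\Pr(\omega_N\in\Omega_N)\to1$.

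**The loss.** The set $\bigcup_N\Omega_N$ can accumulate only at $\bar\omega$, which it does not contain. We can therefore choose pairwise disjoint closed windows centered at the points $\theta_\omega=-1+\omega/2$.

For $\omega\in\Omega_N$, apply Lemma 6 with $s=N+2$, $K=N^2$, $m=0$, $\gamma=1+\omega/2$, and with $\varrho\le b^2$ no larger than the radius of the window. Call the resulting functions $\varphi_k^\omega$. With $\ell_0(\theta)=\frac12(\theta+2)^2$, define
$$\ell(t,\theta)=\ell_0(\theta)-v_t\theta+10,\qquad \ell(\xi,\theta)=\ell_0(\theta)+\sum_{N\ge1}\sum_{\omega\in\Omega_N}\varphi^\omega_{\lceil N^2\xi\rceil}(\theta-\theta_\omega).$$
The summands have disjoint supports. For $j<N+2$, the $j$-th derivative of a summand is at most $\varrho\le N^{-2}$ in absolute value, as one sees by integrating the next derivative. So the series and each of its derivatives converge uniformly in $(\xi,\theta)$. Its derivatives of order at most three are bounded by $\frac12$. This gives all the stated regularity.

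**Coverage.** Suppose $\omega=\omega_N\in\Omega_N$, and put $x=\theta-\theta_\omega$. Let $n_k$ count the regular training examples with $\lceil N^2\xi\rceil=k$. Inside the window of $\omega$, up to additive constants,
$$\ell_0=q(x),\qquad R=x^2+\frac1N\sum_kn_k\varphi^\omega_k(x).$$
By Lemma 6(a) and strict convexity of $R$, we have $\hat\theta=\theta_\omega+\hat x$ and $A=\kappa$.

If the test example is regular, its index $\lceil N^2\xi\rceil$ is absent from the training set with probability at least $1-1/N$. In that case Lemma 6(a) and (b) show that every regular training example has score below $\hat\alpha$.

If the test example is a steering example, then $\hat\alpha\ge\ell_0(\hat\theta)+8$. Regular training scores are at most $\ell_0(\hat\theta)+\frac12+O(1/N)$, so the same conclusion holds for large $N$.

Thus, with probability tending to one, $\tilde p_0\le(1+\sum_tc_t)/(N+1)$. The right side converges in probability to $\varepsilon/2$. ∎

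## Appendix B: Proofs of the upper bounds

### B.1 Background

We use the following published results, in which the constants are absolute.

**(F1)** A sum of at most $n$ independent centered Euclidean vectors, each of norm at most $a$, has norm exceeding $r$ with probability at most $2e^{-r^2/(2na^2)}$ (Pinelis 1994). For symmetric $d\times d$ matrices and the operator norm, the bound is $2d\,e^{-r^2/(8na^2)}$ (Tropp 2012).

**(F2)** If each $F_z$ is a polynomial of degree at most four on $\mathbb R^{2d}$, the sets $\{z:F_z(y)\ge0\}$, $y\in\mathbb R^{2d}$, have VC dimension $O(d)$ (Goldberg and Jerrum 1995). In a class of VC dimension at most $V$, where $V\ge1$, the differences of two members form a class of VC dimension $O(V)$. For every $P$ and $\eta\in(0,1]$, the class has an $\eta$-net for the distance $P(f\triangle f')$ of size at most $(2/\eta)^{CV}$ (Dudley 1978).

**(F3)** Let $\mathcal D$ have VC dimension at most $V$, where $V\ge1$, and suppose $Q(g)\le\eta\le1$ for all $g\in\mathcal D$. Put $a=V\log(2/\eta)$. For $n$ i.i.d. draws from $Q$, with probability at least $1-e^{-t}$,
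$$\sup_{g\in\mathcal D}\big|\#\{i:z_i\in g\}-nQ(g)\big|\le C\big(\sqrt{n\eta(a+t)}+a+t\big).$$
This is a form of the relative approximation theorem of Li, Long and Srinivasan (2001).

We need a Poisson version of (F3). If $\Pi$ is a Poisson process with intensity $wQ$, then for $0<\lambda\le c$,
$$\mathbb E\exp\Big(\lambda\sup_{g\in\mathcal D}|\Pi(g)-wQ(g)|\Big)\le\exp\big(Ca+C\lambda^2w\eta\big). \tag{9}$$
To see this, condition on the total count $n$. For small $\lambda$, the bound in (F3) multiplied by $\lambda$ is at most $C\lambda^2n\eta+(a+t)/2$. The conditional exponential moment, with centering $nQ(g)$, is therefore at most $2\exp(a/2+C\lambda^2n\eta)$. Changing the centering to $wQ(g)$ adds at most $\lambda\eta|n-w|$ to the exponent. Now average over $n$, using $\mathbb Ee^{y(n-w)}\le e^{wy^2}$ for $|y|\le1$.

### B.2 Proof of Theorem 3

Since $\mathcal L_s\subseteq\mathcal L_4$ for $s\ge4$, we take $s\in\{3,4\}$. Constants depend only on $M$. Put
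$$\lambda=\sqrt{(dL'+\log N)/N}.$$
We may assume that $\lambda$ is below a small constant, since otherwise the claim is trivial. In particular, $N$ is large and $d\le N$.

**Reduction to a finite space.** Draw a pool of $N^3$ examples from $P$, and then draw the $N+1$ examples from the pool with replacement. An index repeats with probability at most $1/N$. Given no repetition, the examples are i.i.d. from $P$. At a cost of $1/N$ in the bound, we may thus assume that $P$ is uniform on $N^3$ atoms, some of which may have the same loss.

Condition on $\hat z$. Let $\Pi$ be the counting measure of the training set, and put $D_z(\theta)=\ell(z,\theta)-\ell(\hat z,\theta)$. Note that $h_z=\nabla D_z(\hat\theta)$.

**Revealing the sample.** Let $\nu=N^{-1/9}$ and $\sigma_k=2M(1+M)\nu^k$. Let $B_0$ be the set of all atoms. Given $B_k$, reveal the counts of the atoms outside $B_k$, and let $\mathcal F_k$ denote this information.

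Let $P_k$ give mass $\Pi(\{z\})/N$ to each $z\notin B_k$ and spread the remaining mass uniformly over $B_k$. Let $\theta_k$ minimize the regularized risk under $P_k$. Define
$$B_{k+1}=\{z\in B_k:\|\nabla D_z(\theta_k)\|\le\sigma_{k+1}\},\qquad \rho_k=\max_{z\in B_k}\|\nabla D_z(\theta_k)\|.$$
Each $B_k$ contains $\hat z$, and $B_{k+1}$ is determined by $\mathcal F_k$. By induction, given $\mathcal F_k$, the training examples in $B_k$ are i.i.d. uniform on $B_k$.

**Locating the fit.** By the definition of $\theta_k$,
$$\nabla R(\theta_k)=\frac1N\sum_{i:z_i\in B_k}\Big(\nabla D_{z_i}(\theta_k)-\frac1{|B_k|}\sum_{z\in B_k}\nabla D_z(\theta_k)\Big).$$
The summands are conditionally independent and centered, with norm at most $2\rho_k$. Strong convexity and (F1) give
$$\|\hat\theta-\theta_k\|\le\nu^4\rho_k/2, \tag{10}$$
except with conditional probability $2e^{-N^{1/9}/32}$.

When $B_k=B_{k-1}$, statement (10) is the same at $k$ and at $k-1$. There are at most $N^3$ distinct sets $B_k$, and whether a change occurs at step $k$ is determined by $\mathcal F_k$. So (10) holds for all $k$, except with probability $2N^3e^{-N^{1/9}/32}$.

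On this event we claim that $\rho_k\le2\sigma_k$ for all $k$. This is clear for $k=0$. If it holds at $k-1$, then
$$\rho_k\le\sigma_k+2M\|\theta_k-\theta_{k-1}\|\le\sigma_k+M\nu^4\rho_k+2M\nu^3\sigma_k,$$
which gives the claim for large $N$. Consequently
$$\|\hat\theta-\theta_k\|\le\nu^4\sigma_k,\qquad \|h_z\|\ge\sigma_{k+1}-2M\nu^4\sigma_k\ge\frac{\sigma_{k+1}}2\quad(z\in B_k\setminus B_{k+1}). \tag{11}$$

Let $\bar H$ be the Hessian at $\theta_0$ of the regularized risk under $P$, and let $\bar A=(N\bar H)^{-1}$. This matrix is deterministic. By (F1), (11) and the Lipschitz continuity of the Hessians, $\|\nabla^2R(\hat\theta)-\bar H\|\le C\nu^4$, except with an additional probability $2d\,e^{-cN^{1/9}}$. Both matrices are at least $I$, so
$$\|A-\bar A\|\le C\nu^4/N. \tag{12}$$
Thus (11) and (12) hold with probability $1-O(1/N)$.

**Layers.** Set $k_0=0$. Let $k_{j+1}=k_j+1$ if $s=3$, and $k_{j+1}=\lfloor3k_j/2\rfloor+1$ if $s=4$. Let $j_*$ be the first index with $\nu^{k_{j_*}}\le\tau$. Then $j_*+1\le CL$.

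Redefine $B_k=\varnothing$ for $k>k_{j_*}$, so that all remaining counts are revealed at that point. The layers $G_j=B_{k_j}\setminus B_{k_{j+1}}$, $0\le j\le j_*$, partition the atoms.

Let $T_{j,z}$ be the Taylor polynomial of $D_z$ of degree $s-1$ at $\theta_{k_j}$. Put
$$F_{j,z}(\theta,v)=T_{j,z}(\theta)+v^\top\nabla T_{j,z}(\theta)+\tfrac34\nabla T_{j,z}(\theta)^\top\bar A\,\nabla T_{j,z}(\theta).$$
Let $\mathcal C_j$ consist of the sets $\{z\in B_{k_j}:F_{j,z}(\theta,v)+\tau/2\ge0\}$ for $(\theta,v)\in\mathbb R^{2d}$. This class is determined by $\mathcal F_{k_j}$, and has VC dimension $O(d)$ by (F2).

**Replacing losses by polynomials.** Assume (11) and (12). Put $\hat v=Ag_{\hat z}$, which has norm $O(1/N)$, and
$$W_z=D_z(\hat\theta)+\hat v^\top h_z+\tfrac34h_z^\top Ah_z .$$
As in (1),
$$S(z)-S(\hat z)=W_z-\tfrac14h_z^\top Ah_z,\qquad \tilde\alpha^{\rm dir}(z)-\hat\alpha=W_z+\tfrac14h_z^\top Ah_z. \tag{13}$$
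Let $z\in G_j$, $k=k_j$ and $r=\nu^{k+4}$. Taylor's theorem, (11) and (12) give
$$|F_{j,z}(\hat\theta,\hat v)-W_z|\le C\big(r^s+r^{s-1}/N\big)+C\nu^4\|h_z\|^2/N .$$
We bound the first term on the right, recalling that $1/N=\nu^9$.

- If $j<j_*$ and $s=3$, it is $O(\nu^{3k+12}+\nu^{2k+17})$, while (11) gives $\|h_z\|^2/N\ge c\nu^{2k+11}$.
- If $j<j_*$ and $s=4$, it is $O(\nu^{4k+16}+\nu^{3k+21})$, while (11) gives $\|h_z\|^2/N\ge c\nu^{2k_{j+1}+9}\ge c\nu^{3k+11}$.
- If $j=j_*$, it is $O(\nu^8\tau)$.

In the first two cases the term is $O(\nu\|h_z\|^2/N)$. Since $h_z^\top Ah_z\ge\|h_z\|^2/((M+1)N)$, in every case and for large $N$,
$$|F_{j,z}(\hat\theta,\hat v)-W_z|\le\tfrac14h_z^\top Ah_z+\tau/2 .$$
Let $f_j\in\mathcal C_j$ be the set given by $(\hat\theta,\hat v)$. By (13), for $z\in G_j$,
$$S(z)\ge S(\hat z)\ \Longrightarrow\ z\in f_j\ \Longrightarrow\ \tilde\alpha^{\rm dir}(z)+\tau\ge\hat\alpha .$$
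Define
$$U=P\{z:S(z)\ge S(\hat z)\},\qquad \Xi=NP-\Pi,\qquad X_j=\max_{f\in\mathcal C_j}\Xi(f\cap G_j).$$
Summing over the layers gives
$$(N+1)\tilde p_\tau\ge1+\sum_j\Pi(f_j\cap G_j)\ge1+NU-\sum_jX_j. \tag{14}$$

**Bounding the discrepancies.** We show that $\sum_jX_j\le C\lambda N$ with probability $1-O(1/N)$. This step does not use (11) or (12).

The $X_j$ are functions of the atom counts. We first let these counts be independent Poisson variables of mean $N^{-2}$. We keep the same definitions, setting $\theta_k=0$ if the revealed counts sum to more than $N$. Given $\mathcal F_k$, the counts in $B_k$ are still independent Poisson variables.

If $s=3$, the layer $G_j$ is determined by $\mathcal F_{k_j}$. Applying (9) on $G_j$ with $\eta=1$ gives
$$\mathbb E\big[e^{\lambda X_j-C\lambda^2NP(G_j)}\,\big|\,\mathcal F_{k_j}\big]\le e^{Cd}. \tag{15}$$

If $s=4$, the layer is revealed over several steps. Put $\eta=1/(j_*+1)$, and choose an $\eta$-net $\mathcal N_j$ of $\mathcal C_j$ as in (F2). Let $\mathcal D_j$ consist of the differences of two members of $\mathcal C_j$ that have $P$-mass at most $\eta$. Then $X_j\le X_j'+2Y_j$, where
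$$X_j'=\max_{f\in\mathcal N_j}\Xi(f\cap G_j),\qquad Y_j=\max_{g\in\mathcal D_j}|\Xi(g\cap G_j)|.$$
A Poisson variable $n$ of mean $w$ satisfies $\mathbb Ee^{y(w-n)}\le e^{wy^2/2}$ for $y\ge0$. Apply this successively to the sets $f\cap(B_k\setminus B_{k+1})$, $k_j\le k<k_{j+1}$, and sum over $f\in\mathcal N_j$. This gives
$$\mathbb E\big[e^{2\lambda X_j'-2\lambda^2NP(G_j)}\,\big|\,\mathcal F_{k_j}\big]\le|\mathcal N_j|\le(2/\eta)^{Cd}.$$
For $g\in\mathcal D_j$, the unrevealed part of $\Xi(g)$ has conditional mean zero, so $\Xi(g\cap G_j)=\mathbb E[\Xi(g)\mid\mathcal F_{k_{j+1}}]$. Jensen's inequality and (9) therefore give
$$\mathbb E\big[e^{4\lambda Y_j}\,\big|\,\mathcal F_{k_j}\big]\le\exp\big(Cd\log(2/\eta)+C\lambda^2N\eta\big).$$
By Cauchy–Schwarz,
$$\mathbb E\big[e^{\lambda X_j-\lambda^2NP(G_j)}\,\big|\,\mathcal F_{k_j}\big]\le\exp\big(Cd\log(2/\eta)+C\lambda^2N\eta\big). \tag{16}$$

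Both $X_j$ and $G_j$ are determined by $\mathcal F_{k_{j+1}}$, and $\sum_jP(G_j)=1$. Iterating (15) or (16) yields
$$\mathbb E\exp\Big(\lambda\sum_jX_j\Big)\le\exp(CdL'+C\lambda^2N)\le\exp(2C\lambda^2N).$$
Since $\lambda^2N\ge\log N$, Markov's inequality shows that $\sum_jX_j>(2C+2)\lambda N$ has probability at most $N^{-2}$.

Conditioning the Poisson counts to sum to $N$ recovers the original sample. That event has probability at least $1/(e\sqrt N)$, so the failure probability in the original model is $O(N^{-3/2})$.

**Conclusion.** By (14), $\tilde p_\tau\ge U-C\lambda$ with probability $1-O(1/N)$. This holds for each value of $\hat z$, and hence unconditionally.

The function $S$ depends only on the training set, and $\hat z$ is an independent draw from $P$. Therefore $\Pr(U\le t)\le t$ for all $t\ge0$, and
$$\Pr(\tilde p_\tau\le\varepsilon)\le\varepsilon+C\lambda+O(1/N).\qquad∎$$

### B.3 Proof of Proposition 5

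The fit $\theta^{(i)}$ minimizes the $1$-strongly convex function $R-D_{z_i}/N$. Hence $\|\theta^{(i)}-\hat\theta\|\le\|h_{z_i}\|/N=O(1/N)$. Expanding its stationarity condition at $\hat\theta$ gives
$$0=\nabla^2R(\hat\theta)(\theta^{(i)}-\hat\theta)-h_{z_i}/N+O(N^{-2}).$$
Thus $\theta^{(i)}=\hat\theta+Ah_{z_i}+O(N^{-2})$, and Taylor's theorem gives both score bounds. Once $\tau$ exceeds the score error, $\tilde p_\tau\ge p$.

For the last claim, let $z$ be uniform on the standard basis of $\mathbb R^d$, and let $\ell(z,\theta)=\frac12\|\theta-z\|^2$. With $\kappa=1/(2N)$, we have $\hat\theta=\kappa\sum_iz_i$ and $A=\kappa I$. The $N+1$ examples are distinct except with probability at most $N(N+1)/(2d)$. When they are distinct,
$$\tilde\alpha^{\rm dir}(z_i)-\hat\alpha=-\kappa+\kappa(1-\kappa)=-\frac1{4N^2}\qquad\text{for all }i,$$
so $\tilde p_\tau=1/(N+1)\le\varepsilon$. ∎
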